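\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\vol}{vol}

\title{A Counting Proof of the Expected Survival-Time Bounds for\\
Robust Optimization Over Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Robust Optimization Over Time (ROOT), a deployed solution is judged by how
long it stays acceptable while the environment changes. When the optimum
performs an isotropic Gaussian random walk, this \emph{survival time} is the
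exit time of the walk from a ball. Novoa-Hern\'andez recently bounded its
expectation from both sides, using Anderson's inequality, a geometric tail
estimate over blocks of steps, and optional stopping with an overshoot
estimate. We prove the same bounds, with the same constants and for all
parameter values, without these tools. The upper bound follows from a count:
at most \(m\) times before the exit can be followed, \(m\) steps later, by a
position outside the ball. The only geometric input is that a ball and its
translates have equal volume. The lower bound follows from the Pythagorean
identity for a finite sum. The same count gives a sharper upper bound and
applies to directional drift, anisotropic noise, and non-convex acceptance
regions.
\end{abstract}

\noindent\textbf{Keywords:} robust optimization over time \(\cdot\) survival
time \(\cdot\) first-exit time \(\cdot\) Gaussian random walk \(\cdot\)
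counting argument

\section{Introduction}\label{sec:introduction}

When an objective function changes over time, following its optimum requires a
new deployment after every change. If deployments are costly, it may be better
to keep one solution for as long as it performs well enough. \emph{Robust
Optimization Over Time} (ROOT) formalizes this preference
\citep{yu2010,jin2013}. One of its basic criteria is \emph{survival time}, the
number of consecutive environments in which a solution meets a quality
threshold \citep{fu2015}.

\citet{novoa2026} analyzed this criterion for an optimum that follows an
isotropic Gaussian random walk. The main result of that paper, its Theorems~3
and~4, is a pair of computable bounds on the expected survival time. The proof
first applies the inequality of \citet{anderson1955}, a consequence of the
Brunn--Minkowski inequality, to one block of \(m\) changes. Conditioning on
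successive blocks then gives a geometric tail, as in the textbook treatment of
stopping times \citep[Section~10.11]{williams1991}. Summing this tail and
restarting the walk after the first block yields the upper bound. The tail is
used again to show that the squared exit distance is integrable, after which
optional stopping yields the lower bound.

This paper reaches both bounds directly. Its main step is to count the times
\(t\) before failure for which the solution is unacceptable at time \(t+m\).
There are at most \(m\) of them on every trajectory, yet each time before
failure has at least a fixed probability of being one. Taking expectations
gives the upper bound in one line, with no tail estimate, induction, or prior
proof of finiteness. We have not seen the bound derived in this way, although
so elementary a count may be folklore.

The other two ingredients are classical. In place of Anderson's inequality we
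use the exchange of equal volumes known as the bathtub principle
\citep[Theorem~1.14]{lieb2001}. For the lower bound we use the orthogonality
computation behind Kolmogorov's maximal inequality and Wald's second identity
\citep[see][]{chow1965}. That bound is also an instance of the additive drift
theorem \citep{he2001,kotzing2018}. The closest precedent for our method is the
elementary proof of that theorem by \citet{lenglersteger2018}, presented in
\citet[Section~3.1]{lengler2018}, which likewise sums estimates weighted by
survival probabilities. These references are given for credit only. Everything
needed is proved below.

Section~\ref{sec:model} fixes the model and proves the volume comparison.
Section~\ref{sec:results} proves the two bounds and then recovers the
asymptotic and optimality statements that accompany them.
Section~\ref{sec:comparison} compares the two proofs and examines which
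assumptions the count needs. Section~\ref{sec:conclusion} concludes.

\section{ROOT deployment model}\label{sec:model}

We keep the model and notation of \citet{novoa2026}, so that the statements can
be compared directly.

\subsection{Deployment model and survival time}

A solution \(x\in\R^d\) is deployed at time \(0\) and never modified. Starting
from a given point \(c_0\), the optimum moves according to
\[
 c_{t+1}=c_t+\xi_t,\qquad
 \xi_t\stackrel{\mathrm{i.i.d.}}{\sim}\mathcal N(0,\sigma^2I_d),
 \qquad \sigma>0.
\]
The solution is acceptable at time \(t\) if the displacement \(Y_t=x-c_t\) lies
in the ball \(B=\{y:\norm y\le\delta\}\). The deployment error
\(\epsilon_0=\norm{Y_0}\) satisfies \(\epsilon_0<\delta\), and the survival
time is
\[
 \tau=\inf\{t\ge1:Y_t\notin B\}.
\]
The walk remains defined after time \(\tau\).

\subsection{Probabilistic foundations}

Two immediate facts are used throughout. First, the position \(Y_t\) and the
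event \(\{\tau>t\}\) are determined by \(\xi_0,\ldots,\xi_{t-1}\), so they are
jointly independent of the later increments. Second,
\(\E[\tau]=\sum_{t\ge0}\Pr(\tau>t)\), whether or not the sum is finite.

For an integer \(m\ge1\), let \(G_m\sim\mathcal N(0,m\sigma^2I_d)\) and let
\(\varphi_m\) be its density. Each \(m\)-step increment \(Y_{t+m}-Y_t\) has
this law. Define the endpoint probabilities
\begin{equation}
 r_m(\norm y)=\Pr(y+G_m\in B),\qquad q_m=\Pr(G_m\in B)<1.
 \label{eq:endpoint}
\end{equation}
Equivalently, \(q_m\) and \(r_m(\epsilon_0)\) are the values at
\(\delta^2/(m\sigma^2)\) of the chi-square distribution functions with \(d\)
degrees of freedom and non-centrality \(0\) and \(\epsilon_0^2/(m\sigma^2)\),
respectively. The following lemma compares them.

\begin{lemma}[Volume comparison]\label{lem:volume}
If \(A\subset\R^d\) is a Borel set with \(\vol(A)\le\vol(B)\), then
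\(\Pr(G_m\in A)\le q_m\). In particular,
\begin{equation}
 \Pr(y+G_m\notin B)\ge1-q_m\qquad\text{for every }y\in\R^d.
 \label{eq:escape}
\end{equation}
\end{lemma}

\begin{proof}
Let \(\kappa\) be the value of \(\varphi_m\) on the boundary of \(B\). Since
\(\varphi_m\ge\kappa\) inside \(B\) and \(\varphi_m\le\kappa\) outside,
\[
 \int_{A\setminus B}\varphi_m
 \le\kappa\vol(A\setminus B)
 \le\kappa\vol(B\setminus A)
 \le\int_{B\setminus A}\varphi_m.
\]
Add \(\int_{A\cap B}\varphi_m\) to both ends. For \eqref{eq:escape}, take
\(A=B-y\).
\end{proof}

\section{Analytical survival-time bounds}\label{sec:results}

Theorems~\ref{thm:lower} and~\ref{thm:upper} below are Theorems~3 and~4 of
\citet{novoa2026}. Neither proof depends on the other or on anything that
follows it.

\subsection{A lower bound from orthogonality}

Stopping the walk does not affect the orthogonality of its increments. The mean
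squared displacement of the stopped walk can therefore be computed term by
term.

\begin{theorem}[Lower bound]\label{thm:lower}
The expected survival time satisfies
\[
 \E[\tau]\ge L(\epsilon_0):=
 \max\left\{1,\frac{\delta^2-\epsilon_0^2}{d\sigma^2}\right\}.
\]
\end{theorem}

\begin{proof}
Clearly \(\tau\ge1\), and we may assume \(\tau<\infty\) almost surely, since
otherwise \(\E[\tau]=\infty\). The terms of
\[
 Y_{\min(\tau,n)}=Y_0-\sum_{t=0}^{n-1}\xi_t\one_{\{\tau>t\}}
\]
are orthogonal in \(L^2\), because \(\xi_t\) is centered and independent of
\(\xi_0,\ldots,\xi_{t-1}\), which determine its indicator and all earlier
terms. The left side lies outside \(B\) when \(\tau\le n\), so
\[
 \delta^2\Pr(\tau\le n)\le\E\norm{Y_{\min(\tau,n)}}^2
 =\epsilon_0^2+d\sigma^2\sum_{t=0}^{n-1}\Pr(\tau>t).
\]
Letting \(n\to\infty\) gives \(\delta^2\le\epsilon_0^2+d\sigma^2\E[\tau]\).
\end{proof}

The overshoot beyond the boundary is discarded before the limit is taken. This
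is why its integrability never has to be examined.

\subsection{A counting upper bound}

Suppose that the solution has survived to time \(t\) and is unacceptable at
time \(t+m\). Then \(t\) is one of the last \(m\) times before failure. We
count such times from \(t=m\) onward, which brings the deployment error into
the bound.

\begin{theorem}[Multi-step upper bound]\label{thm:upper}
For all integers \(m\ge1\),
\[
 \E[\tau]\le U_m(\epsilon_0):=
 m\left(1+\frac{r_m(\epsilon_0)}{1-q_m}\right).
\]
Hence \(\E[\tau]\le U(\epsilon_0):=\inf_{m\ge1}U_m(\epsilon_0)\).
\end{theorem}

\begin{proof}
Let \(N\) be the number of integers \(t\) with \(m\le t<\tau\) and
\(Y_{t+m}\notin B\). Each of them satisfies \(t<\tau\le t+m\), so \(N\le m\).
If \(Y_m\notin B\), then \(\tau\le m\) and \(N=0\). Therefore
\begin{equation}
 m\,r_m(\epsilon_0)\ \ge\ \E[N]
 \ =\ \sum_{t\ge m}\Pr(\tau>t,\ Y_{t+m}\notin B)
 \ \ge\ (1-q_m)\sum_{t\ge m}\Pr(\tau>t),
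 \label{eq:count}
\end{equation}
where the last step is \eqref{eq:escape} with \(y=Y_t\), conditionally on
\(\xi_0,\ldots,\xi_{t-1}\). The final sum is at least \(\E[\tau]-m\).
\end{proof}

This completes the proof of both bounds. The count does not presuppose that
\(\tau\) is finite: a trajectory that never exits has \(N=0\), and every term
in \eqref{eq:count} is non-negative.

\begin{remark}[A sharper bound]\label{rem:sharper}
The count also satisfies
\(N\le\min\{m,(\tau-m)_+\}=\sum_{t=m}^{2m-1}\one_{\{\tau>t\}}\). Using this in
\eqref{eq:count}, together with \(\Pr(\tau>t)\le r_t(\epsilon_0)\) for
\(t\ge1\), gives
\begin{equation}
 \E[\tau]\le1+\sum_{t=1}^{m-1}r_t(\epsilon_0)
 +\frac1{1-q_m}\sum_{t=m}^{2m-1}r_t(\epsilon_0).
 \label{eq:sharper}
\end{equation}
Here \(r_t(\epsilon_0)=\Pr(G_1\in t^{-1/2}(B-Y_0))\) is less than one. It is
non-increasing in \(t\), because \(B-Y_0\) is convex and contains the origin.
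The right side of \eqref{eq:sharper} thus equals \(U_1(\epsilon_0)\) for
\(m=1\) and is strictly smaller than \(U_m(\epsilon_0)\) for every \(m\ge2\).
\end{remark}

\subsection{Asymptotic regimes}

The two limiting regimes in Propositions~5 and~6 of \citet{novoa2026} follow
from a common estimate. Lemma~\ref{lem:volume} gives
\(r_m(\epsilon_0)\le q_m\), and Markov's inequality applies to
\(\exp(-\chi_d^2/2)\), whose mean is \(2^{-d/2}\). Hence
\begin{equation}
 \E[\tau]\le\frac m{1-q_m},\qquad
 q_m\le2^{-d/2}\exp\left(\frac{\delta^2}{2m\sigma^2}\right).
 \label{eq:explicit}
\end{equation}

\begin{proposition}[Low noise and high dimension]\label{prop:asymptotic}
Fix \(\epsilon_0<\delta\). For fixed \(d\), we have
\(\E[\tau]=\Theta(\sigma^{-2})\) as \(\sigma\downarrow0\). For fixed
\(\sigma\), we have \(\E[\tau]=1+O(2^{-d/2})\) as \(d\to\infty\).
\end{proposition}

\begin{proof}
Theorem~\ref{thm:lower} supplies both lower estimates. For the first upper
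estimate, take \(m=\lceil2\delta^2/\sigma^2\rceil\) in \eqref{eq:explicit}, so
that \(q_m\le e^{1/4}/\sqrt2<1\). For the second, take \(m=1\).
\end{proof}

\subsection{Optimal deployment under isotropic dynamics}

Corollary~7 of \citet{novoa2026} shows that the current optimum is the best
fixed deployment, by applying Anderson's inequality to whole trajectories. This
statement is separate from the two bounds, but it too has an elementary proof.
We use the classical two-point reflection argument, which
\citet{burchard2001} also employ to compare exit times.

\begin{proposition}[Monotonicity in the deployment error]\label{prop:monotone}
The quantities \(L(\epsilon_0)\), \(U(\epsilon_0)\), and \(\E[\tau]\) are
non-increasing functions of \(\epsilon_0\). In particular, \(\E[\tau]\) is
largest at \(x=c_0\).
\end{proposition}

\begin{proof}
Call \(h:\R^d\to[0,1]\) \emph{radially non-increasing} if \(h(z)\) is a
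non-increasing function of \(\norm z\). We claim that
\(y\mapsto\E[h(y+G_m)]\) inherits this property. By rotational invariance it
suffices to compare \(ae_1\) and \(be_1\), where \(0\le a<b\) and \(e_1\) is
the first coordinate vector. The reflection
\(z^*=(a+b-z_1,z_2,\ldots,z_d)\) exchanges these points, so
\[
 \E[h(ae_1+G_m)]-\E[h(be_1+G_m)]
 =\int_{z_1<\frac{a+b}2}\bigl(h(z)-h(z^*)\bigr)
 \bigl(\varphi_m(z-ae_1)-\varphi_m(z-be_1)\bigr)\,dz.
\]
On this half-space, \(\norm z\le\norm{z^*}\) and
\(\norm{z-ae_1}\le\norm{z-be_1}\). Both factors are therefore non-negative,
which proves the claim.

Taking \(h=\one_B\) shows that each \(r_m\), and hence \(U\), is
non-increasing. The assertion for \(L\) is clear. Finally,
\(\Pr(\tau>n)=u_n(Y_0)\), where \(u_0=\one_B\) and
\(u_{n+1}(y)=\one_B(y)\,\E[u_n(y+G_1)]\). By the claim and induction, every
\(u_n\) is radially non-increasing. Summing over \(n\) gives the assertion for
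\(\E[\tau]\).
\end{proof}

\section{Comparison and sensitivity to the assumptions}\label{sec:comparison}

For numerical values of \(L\) and \(U\) we refer to the Monte Carlo study of
\citet{novoa2026}. The comparison made here concerns the proofs.

\subsection{Comparison with the block argument}

Table~\ref{tab:comparison} lists each step of the original proof next to its
replacement. The geometric tail, on which both original bounds depend, is no
longer needed, and neither is any estimate of the exit position.

\begin{table}[ht]
\centering
\caption{Ingredients of the two proofs of \(L\le\E[\tau]\le U\).}
\label{tab:comparison}
\medskip
\begin{tabular}{@{}ll@{}}
\toprule
\citet{novoa2026} & This paper\\
\midrule
Anderson's inequality & Exchange of equal volumes\\
Geometric tail by repeated conditioning & Not needed\\
Overshoot moments by Cauchy--Schwarz & Not needed\\
Optional stopping and dominated convergence & A finite orthogonal sum\\
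Uniform lifetime bound, then a restart at time \(m\)
 & The count \eqref{eq:count}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Drift, anisotropy, and non-spherical acceptance regions}

The proof of Theorem~\ref{thm:upper} uses the acceptance region only through
its volume. It therefore covers several models left outside the theory of
\citet{novoa2026}, including the disconnected regions produced by multimodal
landscapes. The role of volume is expected, since the rearrangement inequality
of \citet{brascamp1974} shows that balls are extremal for such exit problems
\citep[see][Section~1.1]{drewitz2011}. That inequality is not needed here.

\begin{proposition}[General acceptance regions]\label{prop:general}
Let the increments \(\xi_t\sim\mathcal N(\mu_t,\Sigma)\) be independent, with
deterministic means \(\mu_t\) and \(\det\Sigma=\sigma^{2d}\). Let
\(A_1,A_2,\ldots\) be Borel sets of volume at most \(\vol(B)\), and put
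\(\tau'=\inf\{t\ge1:Y_t\notin A_t\}\). Then, with \(q_m\) as in
\eqref{eq:endpoint},
\[
 \E[\tau']\le m\left(1+\frac{\Pr(Y_m\in A_m)}{1-q_m}\right)
 \qquad\text{for all integers }m\ge1.
\]
\end{proposition}

\begin{proof}
The increment \(Y_{t+m}-Y_t\) has the law of \(v+MG_m\), where \(v\) is
deterministic and \(M=\Sigma^{1/2}/\sigma\) has determinant one. For every
\(y\), Lemma~\ref{lem:volume} applied to \(M^{-1}(A_{t+m}-y-v)\) gives
\(\Pr(y+v+MG_m\notin A_{t+m})\ge1-q_m\). Now let \(N\) count the \(t\) with
\(m\le t<\tau'\) and \(Y_{t+m}\notin A_{t+m}\). As before,
\(N\le m\one_{\{Y_m\in A_m\}}\) and \(\E[N]\ge(1-q_m)(\E[\tau']-m)\).
\end{proof}

Under centered anisotropic noise and the original region \(B\), the proof of
Theorem~\ref{thm:lower} also applies, with \(\operatorname{tr}\Sigma\) in place
of \(d\sigma^2\). The effective variance is thus the arithmetic mean of the
eigenvalues of \(\Sigma\) in the lower bound, and their geometric mean in
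\(q_m\).

\section{Concluding remarks}\label{sec:conclusion}

The survival-time bounds for ROOT under isotropic Gaussian dynamics rest on
three elementary facts. Stopped increments are orthogonal, a centered ball
carries the most Gaussian mass among sets of its volume, and at most \(m\)
times precede the exit by \(m\) steps or fewer. These give the bounds of
\citet{novoa2026} with no loss in the constants or in the range of parameters.

Like the original analysis, ours assumes a fixed solution, independent changes,
and known parameters. The upper bounds also remain conservative, because
\eqref{eq:escape} treats every surviving position as if it were the center of
the ball. Using the distribution of the surviving position in \eqref{eq:count}
is a natural way to narrow the remaining gap.

\end{document}
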